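# Order-Invariant Streaming Tests Reduce to a Few Sums under a Fixed Continuous Null

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We characterize the order-invariant statistics that can be computed in small space on independent samples from a fixed continuous null distribution. Pearson's chi-square statistic is a function of a few sums, namely its bin counts. We show that this form is universal. If a one-pass algorithm with $s$ bits of memory approximates a bounded order-invariant statistic with root-mean-square error $\epsilon$, then some function of $(s/\epsilon)^{O(1)}$ integer sums approximates it with error $O(\epsilon)$. The number of sums does not depend on the stream length or the domain. The algorithm need not handle deletions, and the statistic need not be smooth. For statistics of bounded jackknife variance on long streams, a number of sums linear in $s$ suffices, with a polynomial loss in accuracy. The results extend to categorical data when each record carries a random tag. The summands depend on the null distribution, which we show is unavoidable, and we do not claim that they can be computed efficiently.

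**CCS CONCEPTS:** • Theory of computation → Streaming, sublinear and near linear time algorithms

**KEYWORDS:** data streams, hypothesis tests, chi-square, linear sketches

## 1 INTRODUCTION

Many data sets are too large to store, so any test applied to them must work from a small summary. Some tests fit this constraint naturally. For the chi-square test with fixed bins, each record adds one to a counter. The order of arrival is then irrelevant, summaries from different sites can be added, and a record can be withdrawn by subtracting it. A general streaming algorithm has none of these conveniences, since what it does with a record may depend on everything that came before.

Farrow, Li, Zaki and Lall [7] gave streaming algorithms for the chi-square test and ended by asking which other tests can be performed in sublinear space. Such questions are usually answered one test at a time. We study all tests at once, on data drawn from the null distribution. An algorithm that is accurate on every stream is accurate on such data, and accuracy there controls both the level of a test and its local power.

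Our answer is that, up to a polynomial in the memory, counters are the only mechanism needed. If a test ignores the order of the data and can be streamed in small space, then its outcome is nearly determined by a short list of sums $\sum_i g(X_i)$.

### 1.1 Contributions

The first three results concern bounded order-invariant statistics of $N$ independent observations from a fixed atomless distribution.

- We show that an $s$-bit streaming algorithm with error $\epsilon$ can be replaced by $(s/\epsilon)^{O(1)}$ sums of $O(\log(Ns/\epsilon))$ bits each, with error $O(\epsilon)$ (Theorem 5.1). This characterizes the statistics that can be approximated in polylogarithmic or $N^{o(1)}$ space.
- For statistics of bounded jackknife variance, we make the number of sums linear in $s$, provided that the stream is long and the algorithm sufficiently accurate (Theorem 4.1). For these statistics the characterization holds at every exponent of $N$.
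- We deduce that the resulting additive test nearly preserves the level and local power of the original (Corollary 5.7).
- We extend these results to categorical data with random tags, and prove that the sums cannot be chosen independently of the distribution (Section 6).

**Organization:** Section 2 reviews earlier work and Section 3 defines the problem. Section 4 treats stable tests, and Section 5 reduces general tests to the same tools. Section 6 covers categorical data, and Section 7 lists open questions.

## 2 RELATED WORK

Streaming algorithms are known for particular tests, including the chi-square test [7] and Kolmogorov–Smirnov testing [17, 18]. General classifications are known for some functions that are invariant under relabeling the domain, such as symmetric norms [2]. We assume no such invariance.

Li, Nguyen and Woodruff [19] showed that turnstile algorithms can be replaced by linear sketches. Later work reduced the stream length required [11, 12], and Kannan, Mossel and Yaroslavtsev [15] treated uniformly random inputs over $\mathbb F_2$. In all these results the updates form a group, so an update can be undone. Kallaugher and Price [14] showed that the equivalence can fail for restricted streams. Our streams contain only insertions, and typically no value appears twice. The main work is to construct a group that the problem does not supply.

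The closest result without deletions is by Feldman, Muthukrishnan, Sidiropoulos, Stein and Svitkina [8]. They convert streaming algorithms into mergeable ones on worst-case inputs. Their theorem requires the output to be exactly order-invariant for each setting of the coins, and their merge operation need not be addition. Our theorem is distributional. It allows constant error and order-dependent algorithms, and it produces sums.

In statistics, the Pitman–Koopman–Darmois theorem forces low-dimensional sufficient statistics to be sums under regularity conditions. An online analogue for a specific update rule appears in [20]. Our theorem has a similar conclusion from a memory bound. Florido-Llinàs et al. [9] study a related phenomenon for matrix product states under permutations.

Our proof uses the Hoeffding–Efron–Stein decomposition [6], Johnson–Lindenstrauss projections [13], and the product test of Harrow and Montanaro [10]. We borrow the idea of sampling the other party's input from Kremer, Nisan and Ron [16], and the Riesz-product argument from Chang's lemma [4]. Finding a low-information coordinate by the chain rule is familiar from de Finetti theorems [3]. Factorizations into a product function and a low-degree function occur in the inverse theorems of Bhangale, Khot and Minzer [1].

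## 3 PROBLEM DEFINITION

### 3.1 Streamable Statistics

The stream $X_1,\dots,X_N$, with $N\ge2$, consists of independent observations from a distribution $P$ on a space $\mathcal X$. Until Section 6, $P$ is atomless.

A *statistic* $T$ is a measurable map from $\mathcal X^N$ to the unit ball of a Euclidean space of any finite dimension. It is *order-invariant* if permuting its arguments does not change it. It may be a decision, a p-value, or a normalized vector of answers to many queries.

We write $|\cdot|$ for Euclidean length and $\|f\|=(\mathbb E|f|^2)^{1/2}$. Two functions are *within $\delta$* if their difference has norm at most $\delta$.

An $s$-bit algorithm, with $s\ge1$, has $2^s$ states. It has free randomness, an arbitrary measurable transition rule at each step, and an arbitrary output rule. We call $T$ *$(s,\epsilon)$-streamable* if the output of some such algorithm is within $\epsilon$ of $T$.

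### 3.2 Sum Statistics

A *$k$-sum statistic* is the output of Algorithm 1 for some *score* $g:\mathcal X\to\mathbb Z^k$ and decoder $\Psi$. Its *height* is the largest absolute value of a coordinate of $g$. With height $M$, it uses $O(k\log(NM+1))$ bits.

> **Algorithm 1** SumTest$(g,\Psi)$
> 1: $L=0\in\mathbb Z^k$
> 2: **for** each observation $x$ **do** $L=L+g(x)$
> 3: return $\Psi(L)$

### 3.3 Conventions

All implicit constants are absolute. Approximations to $T$ may be taken in the unit ball, so changing one on an event of probability $\beta$ costs at most $2\sqrt\beta$.

By averaging, we fix the algorithm's coins. Its transition rules then distinguish only finitely many cells of $\mathcal X$. We replace $T$ by its conditional expectation given the cells of the observations. This moves $T$ by at most $\epsilon$ and preserves order-invariance and streamability. We therefore treat $\mathcal X$ as finite, with all probabilities positive.

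Since the original $P$ is atomless, each cell can be cut into any number of equally likely parts. A score may therefore also use a uniform *tag* that is independent of the cell.

A *block* is a tuple of observations, and a *summary* is a function of a block. We use two standard facts.

**Fact 3.1.** *For disjoint blocks $Y_1,\dots,Y_q$, let $\Pi_j$ be conditional expectation given a summary of $Y_j$ and all observations outside $Y_j$. These projections commute. Their product $\Pi$ conditions on all the summaries and the observations outside the blocks, and*
$$\|f-\Pi f\|^2\le\sum_j\|f-\Pi_jf\|^2 .$$

**Fact 3.2.** *Let $V_0,\dots,V_b$ be independent, and let $M$ take at most $2^S$ values. For some $i$, the expected total variation distance between the law of $M$ given $V_i$ and the law of $M$ is at most $\sqrt{S/(2b)}$. The same holds, on average, conditionally on any variable given which the $V_i$ are independent.*

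The second fact follows from $\sum_iI(V_i;M)\le S\ln 2$ and Pinsker's inequality [5].

| symbol | description |
|---|---|
| $N$, $P$ | stream length and null distribution |
| $T$ | order-invariant statistic |
| $s$, $\epsilon$ | memory and error of the given algorithm |
| $q$ | number of blocks |
| $\sigma$, $S$ | block summary and its length in bits |

Table 1: Notation

## 4 STABLE TESTS

Let $\mathbb E_i$ average over the $i$th observation. We call $J(T)=\sum_i\|T-\mathbb E_iT\|^2$ the *jackknife variance* of $T$. For example, Pearson's statistic with equiprobable bins has degree two in the Hoeffding decomposition. Any 1-Lipschitz function of its standardized version therefore has $J\le2$, whatever the number of bins. The reduction of Section 3.3 commutes with each $\mathbb E_i$, so it does not increase $J$.

**Theorem 4.1.** *Let $P$ be atomless, $J\ge1$, $0<\delta\le1/2$ and $N\ge256J^4/\delta^{10}$. Let $T$ be an order-invariant statistic with $J(T)\le J$ that is $(s,\delta^3/J)$-streamable. Then $T$ is within $O(\delta)$ of an $O(sJ^2/\delta^4)$-sum statistic of height $(Ns/\delta)^{O(1)}$.*

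### 4.1 From Summaries to Sums

Let $p$ be a function of $n$ observations with values in a finite-dimensional Hilbert space. Fix disjoint blocks $Y_1,\dots,Y_q$ of a common length $\ell$.

Let $H_j$ be the orthogonal projection onto the functions that have the form $\sum_{x\in Y_j}v(x)$ for each value of the other observations. The function $v$ may depend on those observations. The $H_j$ act on different blocks, so they commute. Put $H=\prod_jH_j$.

Write the Hoeffding decomposition as $p=\sum_{V\subseteq[n]}p_V$, and let $\rho_d=\sum_{|V|=d}\|p_V\|^2$.

**Lemma 4.2.** *If $p$ is order-invariant, then $\|p-Hp\|^2\le\sum_d\rho_d\min(1,d^2/q)$.*

*Proof.* By order-invariance, the sum of the terms $p_V$ for which $V$ meets each block at most once lies in the range of $H$. Also, $\|p_V\|$ depends only on $|V|$. A uniformly random $d$-set meets some block twice with probability at most $\binom d2/q$. □

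**Lemma 4.3.** *Let $\Pi$ be the projection of Fact 3.1 for $S$-bit summaries, where $S\geq 1$. Suppose that $\|p\|\le1$, $\|p-Hp\|\le\delta$ and $\|p-\Pi p\|\le\delta$, where $0<\delta\le1$. Then there are scores $g_j:\mathcal X\to\mathbb Z^{O(S)}$ such that $p$ is within $O(\delta)$ of a function of the sums $\sum_{x\in Y_j}g_j(x)$ and the observations outside the blocks. Moreover, $\mathbb E|g_j(X)|^2=O(\ell^2Sq/\delta^2)$.*

*Proof.* We first smooth $p$ so that its errors on individual blocks have a small total. Let $W_j=H_j\Pi_jH_j$, let $W=\prod_jW_j=H\Pi H$, and let $\tilde p=Wp$. Then $\|p-\tilde p\|\le3\delta$ and $H_j\tilde p=\tilde p$. Hence
$$\eta_j^2:=\|\tilde p-\Pi_j\tilde p\|^2=\langle\tilde p,(1-W_j)\tilde p\rangle .$$
The $W_j$ are commuting positive semidefinite contractions. On a joint eigenvector with eigenvalues $\lambda_j$ and product $\lambda>0$,
$$\lambda^2\sum_j(1-\lambda_j)\le\lambda\ln(1/\lambda)\le1-\lambda .$$
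The outer inequality also holds when $\lambda=0$. Therefore
$$\sum_j\eta_j^2\le\langle p,(1-W)p\rangle=\|p-Hp\|^2+\|Hp-\Pi Hp\|^2\le5\delta^2. \tag{1}$$

Fix $j$. Regard $\tilde p$ as a map $\Phi(Y_j)=\sum_{x\in Y_j}v(x)$ into the real Hilbert space of functions of the other observations. In this view, $\Pi_j\tilde p$ is a map $c(Y_j)$ with at most $2^S$ values, which we call centers, and $\|\Phi-c\|=\eta_j$.

Take a normalized Gaussian linear map $G$ into $\mathbb R^w$, with $w=O(S)$. By the Johnson–Lindenstrauss bound and Markov's inequality, each of the following holds with probability at least $3/4$:

- no distance between two centers shrinks by more than a factor of 2;
- $\|G(\Phi-c)\|\le2\eta_j$;
- $\|G\Phi\|\le2$.

Fix a $G$ that satisfies all three. Round the coordinates of $Gv(x)$ to multiples of $\delta/(\ell\sqrt{wq})$, and let $g_j(x)$ be the vector of integer multipliers. The sum of $g_j$ over the block determines a vector $\Phi'$ with $|\Phi'-G\Phi|\le\delta/\sqrt q$.

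Let $\hat c$ be the center whose image is nearest to $\Phi'$. Then
$$|\hat c-c|\le2|G\hat c-Gc|\le4|Gc-\Phi'| ,$$
so $\|\Phi-\hat c\|\le9\eta_j+4\delta/\sqrt q$. Now apply Fact 3.1 with the block sums as summaries. By (1), the total error is $O(\delta)$.

Finally, the observations in a block are independent and identically distributed, so $\mathbb E|Gv(X)|^2\le\|G\Phi\|^2\le4$. This gives the moment bound. □

The blocks above are defined by position. The next lemma uses tags to remove this dependence.

**Lemma 4.4.** *Let $0<\delta\le1$ and $N\ge64q^2/\delta^2$, and take $q$ disjoint blocks of length $\ell=\lfloor N/(2q)\rfloor$. Let $g_j:\mathcal X\to\mathbb Z^w$ satisfy $\mathbb E|g_j(X)|^2\le\mu$. Suppose that an order-invariant statistic $T$ is within $\delta$ of a function of the sums $\sum_{x\in Y_j}g_j(x)$ and the observations outside the blocks. Then $T$ is within $O(\delta)$ of an $8q(w+1)$-sum statistic of height at most $1+\sqrt{N\mu}/\delta$.*

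*Proof.* Use uniform tags $(a,j)\in[8]\times[q]$. An observation $x$ with tag $(a,j)$ adds $(1,g_j(x))$ to a slot reserved for that tag.

Each tag class has mean size $N/(8q)\le\ell/2$. By Chebyshev's inequality, all classes have size at most $\ell$, except with probability $64q^2/N\le\delta^2$. Condition on such an assignment of tags.

Fix $a$, and extend the $q$ classes $(a,j)$ to disjoint blocks of length $\ell$. The sums over these blocks are determined by the class sums and the observations outside these classes. By order-invariance, $T$ is within $\delta$ of a function of those data.

Apply Fact 3.1 to the eight values of $a$. It shows that $T$ is within $\sqrt8\,\delta$ of its conditional expectation given all class sums. As a function of those sums, this expectation depends on the tags only through the class sizes, which are also stored.

To bound the height, replace $g_j(x)$ by zero whenever $|g_j(x)|>\sqrt{N\mu}/\delta$. This changes the sketch with probability at most $\delta^2$. □

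*Proof of Theorem 4.1.* Take $q=\lceil J^2/\delta^4\rceil$ blocks of length $\lfloor N/(2q)\rfloor$. Since $\sum_dd\rho_d=J(T)$ and $\min(1,d^2/q)\le d/\sqrt q$, Lemma 4.2 gives $\|T-HT\|\le\delta$.

Summarize each block by the state that the algorithm reaches if it reads that block first. By order-invariance, $\|T-\Pi_jT\|\le\delta^3/J$ for each $j$. Fact 3.1 then gives $\|T-\Pi T\|\le\sqrt2\,\delta$.

Now apply Lemmas 4.3 and 4.4 with error parameters $O(\delta)$. If such a parameter exceeds one, the zero statistic already satisfies the theorem. □

### 4.2 Computational Analysis

Consider a sequence of order-invariant statistics with $J=O(1)$, and fix $0\le a\le1$. Theorem 4.1 and Algorithm 1 show that $N^{a+o(1)}$ bits suffice at every fixed accuracy if and only if $N^{a+o(1)}$ sums of polynomial height do.

## 5 GENERAL TESTS

We now remove the stability assumption.

**Theorem 5.1.** *Let $P$ be atomless and $0<\epsilon\le1/2$. Every order-invariant $(s,\epsilon)$-streamable statistic is within $O(\epsilon)$ of an $(s/\epsilon)^{O(1)}$-sum statistic of height $(Ns/\epsilon)^{O(1)}$.*

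The obstacle is a statistic such as the parity of a bin count, which is easy to stream but sensitive to every observation. Parity is a product $\prod_i\zeta(X_i)$ of unit complex numbers. We show that $O(s)$ such products account for this kind of sensitivity in general. Once they are divided out, what remains is close to a function of degree $(s/\epsilon)^{O(1)}$, and the lemmas of Section 4 apply.

Throughout this section, $T$ satisfies the hypotheses of Theorem 5.1. We may assume that $\epsilon$ is below a small absolute constant.

### 5.1 Block Summaries

The first step summarizes many blocks separately, with an error that does not grow with their number.

**Lemma 5.2.** *There is an $S=O(s^2/\epsilon^4)$ with the following property. Whenever $2q\ell\le N$, there is an $S$-bit summary $\sigma$ on $\mathcal X^\ell$ such that, for any disjoint blocks $Y_1,\dots,Y_q$ of length $\ell$, the statistic $T$ is within $6\epsilon$ of a function of $\sigma(Y_1),\dots,\sigma(Y_q)$ and the observations outside the blocks.*

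*Proof.* Let $m_j$ be the state after $j\ell$ observations. Let $T_j$ be the conditional expectation of $T$ given $m_1,\dots,m_j$ and all observations after position $j\ell$. The conditioning information decreases with $j$, and it always determines the algorithm's output. By orthogonality,
$$\sum_{j<q}\|T_j-T_{j+1}\|^2=\|T-T_q\|^2\le\epsilon^2 .$$
Choose $j<q$ with $\|T_j-T_{j+1}\|^2\le\epsilon^2/q$. Let $\pi=(m_1,\dots,m_j)$, and let $\sigma_\pi(Y)$ be the state reached from $m_j$ when $Y$ is read next.

Given $\pi$, the function $T_j$ is order-invariant in the observations after position $j\ell$. Replacing one block $Y$ of them by $\sigma_\pi(Y)$ therefore has mean squared cost at most $\epsilon^2/q$, averaged over $\pi$.

Choose $q$ disjoint blocks $A=(Y_1,\dots,Y_q)$ after position $j\ell$. Let $B$ consist of all other observations, so that $\pi=\pi(B)$. Fact 3.1, applied given $\pi$, yields a function $T'(A,B)$ within $\epsilon$ of $T_j$, and hence within $2\epsilon$ of $T$. It depends on $A$ only through the summaries $\sigma_{\pi(B)}(Y_i)$.

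It remains to remove the dependence of the summaries on $B$. Running the algorithm on $A$ and then $B$ gives $2^s$ functions $c_m(B)$ and a state $m(A)$ with $\|T'-c_{m(A)}\|\le3\epsilon$. Draw independent copies $B_1,\dots,B_w$ of $B$, and let $\hat m(A)$ minimize
$$\frac1w\sum_{e=1}^w|T'(A,B_e)-c_m(B_e)|^2 .$$
For each $A$, Hoeffding's inequality bounds the expected largest deviation of these $2^s$ averages from their means by $O(\sqrt{s/w})$. This is at most $\epsilon^2$ for some $w=O(s/\epsilon^4)$. We can therefore fix $B_1,\dots,B_w$ so that $\|T'-c_{\hat m(A)}\|^2\le11\epsilon^2$.

Then $\|T-c_{\hat m(A)}\|\le6\epsilon$, and $\hat m(A)$ is determined by the summaries $\sigma=(\sigma_{\pi(B_e)})_{e\le w}$. Order-invariance transfers the conclusion to any disjoint blocks. □

We will use the following consequence. Let $X$ and $X'$ each have law $P^N$ and agree outside the $q$ blocks. If all their block summaries agree except with probability $\beta$, then
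$$\|T(X)-T(X')\|\le12\epsilon+2\sqrt\beta. \tag{2}$$

### 5.2 Constructing a Group

With $S$ from Lemma 5.2, set
$$r=\lceil2s/\epsilon^4\rceil,\quad R=\lceil r/\epsilon^2\rceil,\quad b=\lceil2Sr^2/\epsilon^4\rceil,$$
$$\ell=\left\lfloor\frac{N}{4r(Rb+1)}\right\rfloor,\quad \ell'=\lfloor\epsilon^2\ell/s\rfloor,\quad n=\lfloor N/2\rfloor .$$
In this subsection and the next, assume that $\ell'\ge1$.

A *packet* is a block of $\ell$ independent observations. Split the sample as $(A,B)$, where $A$ has length $n$. Write $A=(Y,A')$, where $Y$ is the first packet, and let $m(Y)$ be the state after reading $Y$.

**Lemma 5.3.** *There are a finite set $\mathcal I$ and a linear isometry $U$ from the $L_2$ space of vector-valued functions of $B$ into $\mathbb C^{\mathcal I}$ with the following property. The coordinates $f_\iota$ of $F(A)=U\,T(A,\cdot)$ satisfy*
$$\sum_{\iota\in\mathcal I}\|f_\iota(Y,A')-\varphi_\iota(Y)h_\iota(A')\|^2=O(\epsilon^2)$$
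*for some functions $h_\iota$ and $\varphi_\iota$, where $|\varphi_\iota|=1$ and $\varphi_\iota(Y)$ depends only on $m(Y)$.*

*Proof.* We build versions $B_t$ of $B$, indexed by $t\in\mathbb Z_R^r$, so that any change in $Y$ can be offset by translating $t$.

*Step 1: generators.* Draw independent packets $z_j^0,z_j^1$ for $0\le j\le r$. Feed the algorithm one member of each pair, selected by independent uniform bits. Apply Fact 3.2 to these bits, conditionally on the packets, and renumber the pairs so that the one it selects has index 0.

For $u\in\{0,1\}^r$, put $Z(u)=(z_1^{u_1},\dots,z_r^{u_r})$. Let $m^*(y,Z(u))$ be the state after reading these packets, with $y$ in the position of pair 0. For uniform $u$, the conditional laws of $m^*(z_0^0,Z(u))$ and $m^*(z_0^1,Z(u))$ have expected total variation distance at most $\sqrt{2s/r}\le\epsilon^2$.

For each possible value $m$ of $m(Y)$, independently draw a representative $y_m$ from the law of $Y$ given $m(Y)=m$. Draw a uniform $u^*\in\{0,1\}^r$. Given all packets and representatives, couple a uniform $u_m$ to $u^*$, for each $m$, so as to maximize the probability that
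$$m^*(y_m,Z(u_m))=m^*(z_0^0,Z(u^*)).$$
Put $\tilde Y=y_{m(Y)}$ and $u=u_{m(Y)}$. The block $\tilde Y$ has law $P^\ell$ and is independent of the $z$'s, so it can play the role of $z_0^1$. Hence
$$\Pr\big[m^*(\tilde Y,Z(u))\ne m^*(z_0^0,Z(u^*))\big]\le\epsilon^2. \tag{3}$$

*Step 2: copies of the generators.* Repeating a packet would produce an atypical sample, so we construct fresh data with the same effect.

Take the summary of Lemma 5.2 for $r$ blocks of $b+1$ packets each. Write it as $\sigma(z,C)$, where $z$ is the packet selected by Fact 3.2 and $C$ consists of the other $b$ packets. Given $(z_j^0,z_j^1)$, we can couple $C^0$ and $C^1$, each with law $P^{b\ell}$, so that
$$\sigma(z_j^0,C^1)=\sigma(z_j^1,C^0) \tag{4}$$
fails with overall probability at most $\sqrt{2S/b}\le\epsilon^2/r$.

For each $1\le j\le r$, draw $R$ such pairs $(C^0_{j,i},C^1_{j,i})$, with $0\le i<R$. All these pairs are conditionally independent given the choices in Step 1.

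Represent $t\in\mathbb Z_R^r$ by coordinates in $\{0,\dots,R-1\}$. Let $C(t)$ consist of $C^1_{j,i}$ for $i<t_j$ and $C^0_{j,i}$ for $i\ge t_j$, together with independent padding common to all $t$. Choose the padding so that $B_t=(Z(0),C(t))$ has length $N-n$.

For fixed $t$, the sample $C(t)$ uses exactly one member of each coupled pair. It therefore consists of independent observations from $P$, and is independent of Step 1. In particular, each $B_t$ has the law of $B$.

*Step 3: translation.* Let $\omega$ collect the random choices of Steps 1 and 2, which are independent of $A$. Let $t$ be uniform and independent of $(A,\omega)$. Write $\mathrm{out}(m^*;\cdot)$ for the algorithm's output when it continues from state $m^*$. We claim that consecutive terms below are within $O(\epsilon)$:
$$\begin{aligned}
T(Y,A',B_{t+u})&\approx T(\tilde Y,A',B_{t+u})\\
&\approx T(\tilde Y,A',Z(u),C(t))\\
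&\approx \mathrm{out}\big(m^*(\tilde Y,Z(u));A',C(t)\big)\\
&\approx \mathrm{out}\big(m^*(z_0^0,Z(u^*));A',C(t)\big).
\end{aligned}\tag{5}$$

For the first comparison, $t+u$ is uniform and independent of $(A,\omega)$. Both samples therefore have law $P^N$. The algorithm gives the same output on them, because $m(\tilde Y)=m(Y)$.

For the second, $(t,u)$ is independent of all the observations drawn, so we may condition on it. Except with probability $r/R\le\epsilon^2$, no coordinate of $t+u$ wraps around. In that case both samples have law $P^N$ and agree outside $r$ blocks. Block $j$ is $(z_j^0,C^{u_j}_{j,t_j})$ in one sample and $(z_j^{u_j},C^0_{j,t_j})$ in the other. By (4), all their summaries agree except with probability $\epsilon^2$, so (2) applies.

The third comparison is the accuracy of the algorithm on a reordering of a sample with law $P^N$. The fourth follows from (3).

*Step 4: Fourier transform.* An index $\iota=(\omega,\theta,e)$ consists of an outcome $\omega$, a character $\theta$ of $\mathbb Z_R^r$, and a coordinate $e$ of the range of $T$. Define
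$$(U\phi)_\iota=\sqrt{\Pr[\omega]}\;\mathbb E_t\big[\phi_e(B_t)\overline{\theta(t)}\big].$$
Each $B_t$ has the law of $B$, so Parseval's identity shows that $U$ is an isometry.

Translating $t$ by $u$ multiplies the coefficient at $\theta$ by $\theta(u)$. The last term of (5) does not involve $Y$. Let $h_\iota(A')$ be its Fourier coefficient, with the same normalization, and let $\varphi_\iota(Y)=\overline{\theta(u_{m(Y)})}$. Parseval's identity applied to (5) proves the lemma. □

### 5.3 Removing the Phases

Each $f_\iota$ is order-invariant in $A$. This forces the phases $\varphi_\iota$ that matter to factor over individual observations. We use the following result.

**Theorem 5.4** ([10], Theorem 1 and Lemma 2). *Let $\varphi$ be a unit vector in a tensor product of $\ell$ finite-dimensional complex Hilbert spaces. Let $1-\eta$ be the largest value of $|\langle\varphi,\psi_1\otimes\dots\otimes\psi_\ell\rangle|^2$ over unit vectors $\psi_i$. For $V\subseteq[\ell]$, let $\tau_V$ exchange the factors in $V$ between two copies of the tensor product. Then, for uniformly random $V$,*
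$$\mathbb E_V\langle\varphi\otimes\varphi,\tau_V(\varphi\otimes\varphi)\rangle\le1-\tfrac{11}{512}\eta .$$

For a function $\xi$ on $\mathcal X$, write $\xi^{\otimes\ell}(Y)=\prod_{x\in Y}\xi(x)$.

**Lemma 5.5.** *There is an absolute constant $\kappa$ with the following property. Let $f:\mathcal X^n\to\mathbb C$ be order-invariant, with $\|f\|=1$ and $n\ge2\ell$. Suppose that $\|f-\varphi\otimes h\|\le\delta$, where $\varphi$ is a function on $\mathcal X^\ell$ with $|\varphi|=1$. Then $\|\varphi-\xi^{\otimes\ell}\|\le\kappa\delta$ for some $\xi$ with $|\xi|=1$.*

*Proof.* We may assume that $\delta$ is below a small constant. Projecting the first block of $f$ onto $\varphi$ moves $f$ by at most $\delta$. By order-invariance, so does projecting the second block. Thus $f$ is within $2\delta$ of some $\varphi\otimes\varphi\otimes h'$, and $\|h'\|\ge1/2$. Every permutation of the first $2\ell$ observations therefore moves $\varphi\otimes\varphi$ by at most $8\delta$.

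Theorem 5.4 now gives unit vectors $\psi_i$ with $\|\varphi-\bigotimes_i\psi_i\|=O(\delta)$. Let $\xi_i=\psi_i/|\psi_i|$, with value 1 where $\psi_i$ vanishes. Since $|\varphi|=1$,
$$\Big\langle\bigotimes_i\psi_i,\bigotimes_i\xi_i\Big\rangle=\prod_i\mathbb E|\psi_i|\ge\Big|\Big\langle\varphi,\bigotimes_i\psi_i\Big\rangle\Big|\ge1-O(\delta^2).$$
Hence $\|\varphi-\bigotimes_i\xi_i\|=O(\delta)$.

Every permutation of the first block moves $\varphi$ by at most $8\delta$, so it moves $\bigotimes_i\xi_i$ by $O(\delta)$. Multiplying the absolute inner products for the $\ell$ cyclic shifts gives
$$\prod_{i,j}|\langle\xi_i,\xi_j\rangle|\ge(1-O(\delta^2))^\ell .$$
Some $j$ therefore satisfies $\prod_i|\langle\xi_i,\xi_j\rangle|\ge1-O(\delta^2)$. Take $\xi$ to be $\xi_j$ times a suitable constant of modulus one. □

The set $\mathcal I$ may be enormous. The next lemma shows that $O(s)$ phases generate all the others, up to factors that vary slowly.

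**Lemma 5.6.** *There are $K<8s$ functions $\zeta_1,\dots,\zeta_K$ from $\mathcal X$ to the $N$th roots of unity, and products $\psi_\iota=\prod_j\zeta_j^{a_{\iota j}}$ with $a_{\iota j}\in\{-1,0,1\}$, with the following property. The function $p:\mathcal X^n\to\mathbb C^{\mathcal I}$ given by*
$$p_\iota(A)=f_\iota(A)\prod_{x\in A}\overline{\psi_\iota(x)}$$
*is within $O(\epsilon)$ of a function that does not depend on the first $\ell'$ observations.*

*Proof.* Choose each $h_\iota$ in Lemma 5.3 optimally, so that $\|h_\iota\|\le\|f_\iota\|$. Let $e_\iota=\|f_\iota-\varphi_\iota\otimes h_\iota\|$. Call $\iota$ *good* if $f_\iota\ne0$ and $e_\iota\le\|f_\iota\|/(2\kappa)$. The other indices have $\sum\|f_\iota\|^2=O(\epsilon^2)$, and for them we set $\psi_\iota=1$.

For each good $\iota$, Lemma 5.5 gives $\xi_\iota$ with
$$\|\varphi_\iota-\xi_\iota^{\otimes\ell}\|\le\tfrac12,\qquad\|f_\iota-\xi_\iota^{\otimes\ell}\otimes h_\iota\|\le(1+\kappa)e_\iota. \tag{6}$$
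Call a list $\xi_1,\dots,\xi_K$ of these functions *dissociated* if
$$\Big|\mathbb E\prod_j\xi_j(X)^{a_j}\Big|^\ell<3^{-8s}\quad\text{for every nonzero }a\in\{-1,0,1\}^K .$$

We claim that no list of length $8s$ is dissociated. Suppose that one is. For any constants $c_j$ of modulus one, expanding the product gives
$$\mathbb E\prod_j\Big(1+\tfrac12\mathrm{Re}\,\overline{c_j}\,\xi_j^{\otimes\ell}(Y)\Big)\le2 .$$
These products are nonnegative, and the vector $(\varphi_j(Y))_j$ takes at most $2^s$ values. Summing over those values gives
$$\mathbb E\prod_j(1+y_j/2)\le2^{s+1},\qquad\text{where } y_j=\mathrm{Re}\,\overline{\varphi_j(Y)}\,\xi_j^{\otimes\ell}(Y).$$
By (6), $\mathbb Ey_j\ge7/8$. Also, $\ln(1+y/2)\ge y/2-1/4$ for $|y|\le1$. Jensen's inequality therefore bounds the same expectation below by $e^{8s\cdot3/16}=e^{3s/2}>2^{s+1}$. This contradiction proves the claim.

Take a maximal dissociated list, possibly empty, and call its members $\zeta_1,\dots,\zeta_K$. By maximality, each good $\iota$ has a product $\psi_\iota$ of the stated form with $|\langle\xi_\iota,\psi_\iota\rangle|^\ell\ge3^{-8s}$. Since $\ell'\le\epsilon^2\ell/s$,
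$$|\langle\xi_\iota^{\otimes\ell'},\psi_\iota^{\otimes\ell'}\rangle|\ge3^{-8\epsilon^2}.$$
Thus $\xi_\iota^{\otimes\ell'}$ is within $O(\epsilon)$ of $\psi_\iota^{\otimes\ell'}$ times a constant of modulus one. Rounding each $\zeta_j$ to $N$th roots of unity changes $\psi_\iota^{\otimes\ell'}$ pointwise by $O(K\ell'/N)=O(\epsilon^2)$, so this remains true after rounding.

By (6), $f_\iota$ is now within $O(e_\iota+\epsilon\|f_\iota\|)$ of a function of the form $\psi_\iota^{\otimes\ell'}\otimes h'_\iota$. Multiply by $\overline{\psi_\iota^{\otimes n}}$ and sum the squared errors, using $\sum_\iota\|f_\iota\|^2\le1$. □

### 5.4 General Algorithm

*Proof of Theorem 5.1.* Let $N_0=(s/\epsilon)^{c}$ for a large absolute constant $c$.

*Short streams.* Suppose that $N<N_0$. Apply Lemma 5.2 to $\lfloor N/2\rfloor$ blocks of length one, and divide the stream into at most three groups of at most that many observations. By Fact 3.1, $T$ is within $O(\epsilon)$ of its conditional expectation given $\sigma(X_1),\dots,\sigma(X_N)$. This expectation depends only on the multiset of summaries, and there are at most $2^{SN}$ such multisets.

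Give each summary value a random score in $\{0,1\}^{2SN}$. Two distinct multisets have equal sums with probability at most $2^{-2SN}$. Some choice of scores therefore separates all of them.

*Long streams.* Suppose that $N\ge N_0$, so that $\ell'\ge1$. The function $p$ of Lemma 5.6 is order-invariant and satisfies $|p|\le1$.

Let $D=\lceil n/\ell'\rceil$. A random subset of $[n]$ of size $d\ge D$ meets $[\ell']$ with probability at least $1/2$. Lemma 5.6 therefore shows that the Hoeffding weights of $p$ satisfy $\sum_{d\ge D}\rho_d=O(\epsilon^2)$.

Let $q=\lceil D^2/\epsilon^2\rceil$. Our parameters give $D=O(s^7/\epsilon^{28})$ and $q=O(s^{14}/\epsilon^{58})$, so $N\ge64q^2/\epsilon^2$ when $c$ is large. Take $q$ disjoint blocks of length $\lfloor N/(2q)\rfloor$ inside $A$. Lemma 4.2 gives $\|p-Hp\|=O(\epsilon)$.

Apply Lemma 5.2 to these blocks. Since $U$ is an isometry, $F$ is within $6\epsilon$ of a function of their summaries and the remaining observations of $A$. Append to the summary of each block $Y_j$ the $K$ phases $\prod_{x\in Y_j}\zeta_i(x)$, rounded on the unit circle to accuracy $\epsilon/(8sq)$. Together with the remaining observations, these determine every multiplier $\prod_{x\in A}\psi_\iota(x)$ to within $\epsilon$. The enlarged summaries still have $O(s^2/\epsilon^4)$ bits, and they satisfy $\|p-\Pi p\|\le7\epsilon$.

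Lemma 4.3 now gives scores $g_j$ whose block sums, with the remaining observations of $A$, determine $p$ to within $O(\epsilon)$. Append to each $g_j(x)$ the $K$ exponents in $\{0,\dots,N-1\}$ of the roots of unity $\zeta_i(x)$. The same data then determine all the multipliers exactly, so they determine $F$ to within $O(\epsilon)$.

Applying the contraction $U^*$ shows that $T$ is within $O(\epsilon)$ of a function of the block sums and the observations outside the blocks. Lemma 4.4 completes the proof. □

### 5.5 Computational Analysis

For long streams the construction uses $O(s^{16}/\epsilon^{62})$ sums. We have not optimized these exponents. The bound counts the state kept between observations. It does not count the tables for $g$ and $\Psi$, or the time to evaluate them.

Combining Theorem 5.1 with Algorithm 1 gives an equivalence. Under atomless nulls, a sequence of order-invariant statistics is streamable in $(\log N)^{O(1)}$ bits at every fixed accuracy if and only if, at every fixed accuracy, it is approximated by $(\log N)^{O(1)}$ sums of polynomial height. The same holds with $N^{o(1)}$ on both sides.

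### 5.6 Accessible Streaming

**Corollary 5.7.** *Let $T\in\{0,1\}$ be an order-invariant test. Suppose that an $s$-bit algorithm reproduces its decision under an atomless null $P$, except with probability at most $\beta\in(0,1/4]$. Then some test based on $(s/\beta)^{O(1)}$ sums disagrees with $T$ with probability $O(\beta)$ under $P$. It disagrees with probability $O(\sqrt{\beta e^\lambda})$ under every alternative $P_1$ with $N\chi^2(P_1\|P)\le\lambda$.*

*Proof.* Apply Theorem 5.1 with $\epsilon=\sqrt\beta$ and round the output at $1/2$. The likelihood ratio of $P_1^N$ to $P^N$ has second moment $(1+\chi^2(P_1\|P))^N\le e^\lambda$. The Cauchy–Schwarz inequality gives the second claim. □

The new test keeps these guarantees if an adversary sees the sample and then reorders it or divides it among sites. It also supports deletions, provided that the surviving records form a sample of size $N$ as above. The original algorithm need not have any of these properties.

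## 6 CATEGORICAL DATA

### 6.1 Lower Bound

Our scores depend on $P$. This is necessary even when a single streaming algorithm works for a whole family of distributions. The example adapts the indexing separation of [8].

**Theorem 6.1.** *For infinitely many $N$ there are an order-invariant test and a family of distributions with the following properties. One $O(\log N)$-bit algorithm computes the test with error probability $o(1)$ under every member of the family. Any single sum statistic with error probability at most $1/4$ under every member needs $\Omega(N/\log N)$ bits, even with tags and randomly chosen scores.*

*Proof.* Let $N=\lceil w\ln w\rceil$. The categories are keys $j\in[w]$ and pairs $(j,e)\in[w]\times\{0,1\}$. For $i\in[w]$ and $y\in\{0,1\}^w$, let $P_{i,y}$ give mass $1/2$ to the key $i$ and mass $1/(2w)$ to each pair $(j,y_j)$.

The test outputs 1 if, for some $j$, both the key $j$ and the pair $(j,1)$ occur. It equals $y_i$ with probability $1-o(1)$. So does the output of the algorithm that stores the first key and watches for the matching pair.

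Suppose that Alice knows $y$ and Bob knows $i$. They use shared randomness to choose the scores and the positions that hold keys. Alice generates the pairs and sends the sum of their scores. Bob adds the scores of the keys and decodes $y_i$. The randomized one-way complexity of this indexing problem is $\Omega(w)$ [16]. □

### 6.2 Algorithm

For a fixed categorical null, attach an independent uniform number to each record. The tagged distribution is atomless, and both $T$ and the given algorithm can ignore the tags. Theorems 4.1 and 5.1 and Corollary 5.7 then apply with scores $g(x,\text{tag})$. Deleting a record requires the tag with which it was inserted.

## 7 CONCLUSIONS

Under a fixed continuous null, bounded order-invariant statistics have the same memory cost for general streaming algorithms as for integer sums. The equivalence holds up to a polynomial in the memory and accuracy, a logarithmic word size, and a constant factor in the error.

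Three questions remain open. The first is whether a nearly linear number of sums suffices without stability, which would extend the characterization to all polynomially sublinear space bounds. The second is whether tags can be avoided for categorical data. The third is whether the scores and decoder can be made efficient when the original algorithm is.
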